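\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EG}[1]{\mathbb{E}\left[G\left(#1\right)\right]}
\allowdisplaybreaks

\begin{document}
\title{A Sharp Massey-Like Inequality for Independent Subkeys of Given Shannon Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Massey-like inequalities bound the guessing entropy of a key through the sum of the Shannon entropies of its independent subkeys. We determine how much more follows from the list of these entropies. Whatever the number and size of the subkeys, an explicit product of two-level distributions has the smallest guessing entropy up to a factor $e/2$, and this factor is optimal. The resulting inequality is Rioul's when each entropy is the logarithm of an integer, and can otherwise be exponentially stronger. When the subkeys have a fixed size and their entropies have a nonatomic limiting distribution, a refined bound is asymptotically exact. For independent side channels with given conditional entropies, the smallest average guessing entropy is found in closed form to within one bit.
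\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} attacker facing a secret with distribution $\mathbf{p}=(p_1,p_2,\dots)$, where $p_1\geq p_2\geq\cdots$, tries its values in that order. The number of trials $G(\mathbf{p})$ has mean $\EG{\mathbf{p}}=\sum_j jp_j$, the guessing entropy. Massey~\cite{massey} bounded it from below by means of the Shannon entropy $H(\mathbf{p})$. T\u{a}n\u{a}sescu, Choudary, Rioul and Popescu~\cite{tcrp} showed that the asymptotically best bound of the form $a\cdot b^{H(\mathbf{p})}+c$ is Rioul's inequality~\cite{rioul}
\begin{equation}
\EG{\mathbf{p}}\geq \frac1e\,2^{H(\mathbf{p})}+\frac12. \label{eq:rioul}
\end{equation}
They applied it to a key $\mathbf{P}=\mathbf{p}_1\otimes\dots\otimes\mathbf{p}_k$ made of independent subkeys, by computing the entropies $h_i=H(\mathbf{p}_i)$ and adding them. In their 16-byte experiments, it falls behind the CHES 2017 bound~\cite{ches17} once the guessing entropy is below about 120 bits.

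Little more can be obtained from the total entropy. In an ISIT paper, B\'eguinot and Rioul~\cite{br} found the exact lower bound for each alphabet size, and the upper bound is due to McEliece and Yu~\cite{my}. However, the list $h_1,\dots,h_k$ carries more information than its sum. Let each subkey take $n\geq2$ values. For $0\leq h\leq\log n$, let
\begin{equation*}
\mathbf{w}(h)=\frac{1}{m+r}\,(\underbrace{1,\dots,1}_{m},r),\qquad
\mathbf{v}(h)=\Bigl(1-\varepsilon,\frac{\varepsilon}{n-1},\dots,\frac{\varepsilon}{n-1}\Bigr),
\end{equation*}
where $m=\lfloor 2^h\rfloor$, and where $r\in[0,1)$ and $\varepsilon\in[0,1-1/n]$ are chosen so that both entropies equal $h$. These are the extremal distributions of Harremo\"es and Tops\o e~\cite{ht}. Sakai and Iwata~\cite{si} proved that they have the smallest and the largest R\'enyi entropy $H_\alpha$ of each order $\alpha<1$ among distributions on $n$ values with Shannon entropy $h$. In particular,
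\begin{equation}
H_\alpha(\mathbf{P})\geq\sum_{i=1}^k H_\alpha(\mathbf{w}(h_i)),\qquad 0<\alpha\leq1. \label{eq:si}
\end{equation}
One can insert~\eqref{eq:si} in Arikan's inequality~\cite{arikan}, $\EG{\mathbf{P}}\geq 2^{H_{1/2}(\mathbf{P})}/(1+k\ln n)$, or in its improvements~\cite{sv,rioul,br}. To our knowledge this is the best use of the list that earlier results allow. It gives the right exponent, but we show that it can lose a factor of order $\sqrt{k}$, even if all orders $\alpha$ are used together.

In this paper we compare $\mathbf{P}$ directly with
\begin{equation*}
\mathbf{W}=\mathbf{w}(h_1)\otimes\dots\otimes\mathbf{w}(h_k),\qquad
\mathbf{V}=\mathbf{v}(h_1)\otimes\dots\otimes\mathbf{v}(h_k).
\end{equation*}
Our main result is
\begin{equation}
\frac2e\Bigl(\EG{\mathbf{W}}-\frac12\Bigr)\leq\EG{\mathbf{P}}-\frac12\leq\frac e2\Bigl(\EG{\mathbf{V}}-\frac12\Bigr), \label{eq:main}
\end{equation}
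where the constant $2/e$ is optimal. The subkeys of $\mathbf{W}$ and $\mathbf{V}$ have the prescribed entropies, so no bound based on $n,h_1,\dots,h_k$ can improve either side by more than $\log(e/2)<0.45$ bit. A single subkey can already lose a factor arbitrarily close to $e/2$ against $\mathbf{w}(h)$. The content of~\eqref{eq:main} is that these losses do not accumulate.

Section~II proves~\eqref{eq:main} and extends it to guessing moments and to R\'enyi entropies. Section~III gives scalable lower bounds. One of them is asymptotically exact when $n$ is fixed and the $h_i$ have a nonatomic limiting distribution. Section~IV compares the results with earlier bounds and treats conditional entropies. Throughout, all distributions of secrets have finite support and $\log$ is to base~2.

\section{The Sharp Inequality for Independent Subkeys}
In this section we prove~\eqref{eq:main} for all moments at once. For $\rho>0$ put $d_j=j^{1+\rho}-(j-1)^{1+\rho}$ and
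\begin{equation*}
g_\rho(\mathbf{p})=\sum_j d_jp_j=(1+\rho)\,\mathbb{E}\left[(G(\mathbf{p})-U)^\rho\right],
\end{equation*}
where $U$ is independent and uniform on $[0,1]$. Thus $g_1(\mathbf{p})=2\EG{\mathbf{p}}-1$.

\begin{theorem}\label{thm:main}
Let $\mathbf{p}_1,\dots,\mathbf{p}_k$ be distributions on $n$ values with entropies $h_1,\dots,h_k$, and let $\mathbf{P}$ be their product. For every $\rho>0$,
\begin{equation*}
c_\rho\,g_\rho(\mathbf{W})\leq g_\rho(\mathbf{P})\leq c_\rho^{-1}g_\rho(\mathbf{V}),\qquad
c_\rho=\frac{1+1/\rho}{e\,\Gamma(1+1/\rho)^\rho}.
\end{equation*}
In particular $c_1=2/e$ and~\eqref{eq:main} holds. For each $k$, no constant larger than $c_\rho$ makes the left inequality true for all $n$ and all $\mathbf{p}_i$.
\end{theorem}

The proof uses an order between distributions that is preserved exactly by products, so that the constant is paid only at the last step. For the positive entries of $\mathbf{p}$ write $x_j=-\ln p_j$, and let
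\begin{equation*}
N_{\mathbf{p}}(x)=\#\{j: x_j\leq x\},\qquad
\langle f_1,f_2\rangle=\int_{\mathbb{R}}f_1(x)f_2(x)e^{-x}\,dx.
\end{equation*}
Since $N_{\mathbf{p}}(x)^{1+\rho}=\sum_jd_j\mathbf{1}\{x\geq x_j\}$, termwise integration gives
\begin{equation}
\langle 1,N_{\mathbf{p}}\rangle=1,\qquad
\langle x,N_{\mathbf{p}}\rangle=1+H(\mathbf{p})\ln2,\qquad
\langle 1,N_{\mathbf{p}}^{1+\rho}\rangle=g_\rho(\mathbf{p}). \label{eq:moments}
\end{equation}
We write $\mathbf{q}\preceq\mathbf{p}$ if $\langle\psi,N_{\mathbf{q}}\rangle\leq\langle\psi,N_{\mathbf{p}}\rangle$ for every convex Lipschitz function $\psi:\mathbb{R}\to\mathbb{R}$. This is the convex order between the probability densities $N_{\mathbf{q}}(x)e^{-x}$ and $N_{\mathbf{p}}(x)e^{-x}$. We verify it by the classical sign-change argument of Karlin and Novikoff~\cite{kn}.

\begin{lemma}\label{lem:order}
Under the assumptions of Theorem~\ref{thm:main}, $\mathbf{W}\preceq\mathbf{P}\preceq\mathbf{V}$.
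\end{lemma}
\begin{proof}
Suppose that $H(\mathbf{q})=H(\mathbf{p})$, and that $D=N_{\mathbf{p}}-N_{\mathbf{q}}$ is nonpositive on an interval $[a,c)$ and nonnegative elsewhere, where $a$ is finite and $a\leq c\leq\infty$. Given a convex Lipschitz $\psi$, let $\ell$ be the affine function equal to $\psi$ at $a$ and $c$. If $c=a$, take a supporting line at $a$. If $c=\infty$, take the line through $(a,\psi(a))$ with slope $\psi'(+\infty)$. In each case $(\psi-\ell)D\geq0$ everywhere, while $\langle\ell,D\rangle=0$ by~\eqref{eq:moments}. Hence $\mathbf{q}\preceq\mathbf{p}$.

Now let $\mathbf{p}$ be a distribution on $n$ values with entropy $h$. To compare it with $\mathbf{w}=\mathbf{w}(h)$, take $a=\ln(m+r)$ and $c=-\ln p_{m+1}$, with $c=\infty$ if $\mathbf{p}$ has at most $m$ positive entries. Then $c\geq\ln(m+1)>a$, and
\begin{equation*}
N_{\mathbf{w}}=0\ \text{ on }(-\infty,a),\qquad
N_{\mathbf{p}}\leq m\leq N_{\mathbf{w}}\ \text{ on }[a,c),\qquad
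N_{\mathbf{p}}\geq m+1\geq N_{\mathbf{w}}\ \text{ on }[c,\infty).
\end{equation*}
So $\mathbf{w}\preceq\mathbf{p}$. To compare it with $\mathbf{v}=\mathbf{v}(h)$, take $a=-\ln p_1$ and $c=\ln((n-1)/\varepsilon)$. Then $a\leq\ln n\leq c$, and
\begin{equation*}
N_{\mathbf{p}}=0\ \text{ on }(-\infty,a),\qquad
N_{\mathbf{v}}\leq 1\leq N_{\mathbf{p}}\ \text{ on }[a,c),\qquad
N_{\mathbf{v}}=n\geq N_{\mathbf{p}}\ \text{ on }[c,\infty).
\end{equation*}
So $\mathbf{p}\preceq\mathbf{v}$.

Finally, for any distribution $\mathbf{s}$ with positive entries $s_l$, we have $N_{\mathbf{p}\otimes\mathbf{s}}(x)=\sum_lN_{\mathbf{p}}(x+\ln s_l)$, whence
\begin{equation*}
\langle\psi,N_{\mathbf{p}\otimes\mathbf{s}}\rangle=\sum_l s_l\,\langle\psi(\,\cdot-\ln s_l),N_{\mathbf{p}}\rangle .
\end{equation*}
The class of test functions is invariant under translation, so $\mathbf{q}\preceq\mathbf{p}$ implies $\mathbf{q}\otimes\mathbf{s}\preceq\mathbf{p}\otimes\mathbf{s}$. Replacing the factors one at a time proves the lemma.
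\end{proof}

Guessing entropy is not monotone for this order. The next lemma limits the failure of monotonicity.

\begin{lemma}\label{lem:holder}
If $\mathbf{q}\preceq\mathbf{p}$, then $g_\rho(\mathbf{p})\geq c_\rho\,g_\rho(\mathbf{q})$ for every $\rho>0$.
\end{lemma}
\begin{proof}
Put $\tau=1/\rho$, so that $1+\rho$ and $1+\tau$ are conjugate exponents. Let $\phi(x)=(x+\tau)_+$ and
\begin{equation*}
I_1=\int_0^\infty\phi(x)e^{-x}dx=1+\tau,\qquad
I_2=\int_{\mathbb{R}}\phi(x)^{1+\tau}e^{-x}dx=e^\tau\Gamma(2+\tau).
\end{equation*}
With $x_j=-\ln q_j$, define
\begin{equation*}
\psi(x)=\Bigl(\sum_jd_j\,\phi(x-x_j)^{1+\tau}\Bigr)^{1/(1+\tau)}.
\end{equation*}
This is a weighted $\ell^{1+\tau}$ norm of finitely many nonnegative convex Lipschitz functions, so it is convex and Lipschitz. Termwise integration gives $\langle1,\psi^{1+\tau}\rangle=I_2\,g_\rho(\mathbf{q})$. Moreover, $N_{\mathbf{q}}(x)=(\sum_jd_j\mathbf{1}\{x\geq x_j\})^{1/(1+\rho)}$, so H\"older's inequality for sums gives
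\begin{equation*}
\psi(x)N_{\mathbf{q}}(x)\geq\sum_jd_j\,\phi(x-x_j)\mathbf{1}\{x\geq x_j\}.
\end{equation*}
We integrate this against $e^{-x}$, use $\mathbf{q}\preceq\mathbf{p}$, and apply H\"older's inequality for integrals:
\begin{equation*}
I_1\,g_\rho(\mathbf{q})\leq\langle\psi,N_{\mathbf{q}}\rangle\leq\langle\psi,N_{\mathbf{p}}\rangle
\leq\bigl(I_2\,g_\rho(\mathbf{q})\bigr)^{\rho/(1+\rho)}g_\rho(\mathbf{p})^{1/(1+\rho)}.
\end{equation*}
Therefore $g_\rho(\mathbf{p})\geq I_1^{1+\rho}I_2^{-\rho}g_\rho(\mathbf{q})$, and $I_1^{1+\rho}I_2^{-\rho}=c_\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both inequalities follow from the two lemmas. For optimality it suffices to take $k=1$, since deterministic subkeys may be added. Let $f$ be a bounded nonincreasing density on $[0,T]$ with differential entropy $h(f)$. For $\lambda\geq1$ let $p^\lambda_j=\int_{(j-1)/\lambda}^{j/\lambda}f$. The step densities $y\mapsto\lambda p^\lambda_{\lceil\lambda y\rceil}$ converge boundedly and almost everywhere to $f$ as $\lambda\to\infty$. Hence
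\begin{equation*}
H(\mathbf{p}^\lambda)=\log\lambda+h(f)+o(1),\qquad
g_\rho(\mathbf{p}^\lambda)\sim(1+\rho)\lambda^\rho\int y^\rho f(y)\,dy .
\end{equation*}
By continuity in $\lambda$, there is a sequence $\lambda\to\infty$ along which $m=2^{H(\mathbf{p}^\lambda)}$ is an integer. Along it $\mathbf{W}$ is uniform and $g_\rho(\mathbf{W})=m^\rho$, so
\begin{equation*}
\frac{g_\rho(\mathbf{p}^\lambda)}{g_\rho(\mathbf{W})}\to(1+\rho)\,2^{-\rho h(f)}\int y^\rho f(y)\,dy .
\end{equation*}
Take $f(y)\propto e^{-y^\rho}$ and let $T\to\infty$. Then $\int y^\rho f\to1/\rho$ and $2^{h(f)}\to e^{1/\rho}\Gamma(1+1/\rho)$, so this limit tends to $c_\rho$.
\end{proof}

If every $2^{h_i}$ is an integer, then $g_1(\mathbf{W})=2^{H(\mathbf{P})}$ and the left side of~\eqref{eq:main} is exactly~\eqref{eq:rioul}. In general it may fall below~\eqref{eq:rioul}, by a factor of at most $e/2$, and one may use the larger of the two.

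The method also applies to R\'enyi entropies, whose study is proposed in~\cite{tcrp}. The constant below is that of Rioul's inequality for a single R\'enyi entropy~\cite{rioul}.

\begin{theorem}\label{thm:renyi}
Let $1/2<\alpha<\infty$ and $\alpha\neq1$. Choose the parameters $m,r,\varepsilon$ of the $i$th factors of $\mathbf{W}$ and $\mathbf{V}$ to match $H_\alpha(\mathbf{p}_i)$ instead of $H(\mathbf{p}_i)$. Then~\eqref{eq:main} holds with $2/e$ replaced by $2(2-1/\alpha)^{\alpha/(1-\alpha)}$ and $e/2$ by its reciprocal. The constant on the left is again optimal.
\end{theorem}
\begin{proof}
Let $\chi(x)=(e^{(1-\alpha)x}-1)/(1-\alpha)$, and take as test functions the convex Lipschitz functions of $\chi$. The function $\chi$ is increasing, its translates are affine functions of $\chi$, and $\langle\chi,N_{\mathbf{p}}\rangle$ depends only on $H_\alpha(\mathbf{p})$. So the proof of Lemma~\ref{lem:order} applies with $\ell$ affine in $\chi$.

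In the proof of Lemma~\ref{lem:holder} take $\rho=1$ and $\phi=(\chi+1/\alpha)_+$. Then $\psi$ is a test function and $I_1=2/\alpha$. Put $A=2-1/\alpha$ and $x_0=(\ln A)/(1-\alpha)$. The function $\phi$ vanishes to the left of $x_0$, and $\phi(x_0+y)=A\chi(y)$ for $y\geq0$. Thus
\begin{equation*}
I_2=A^2e^{-x_0}\frac{2}{\alpha(2\alpha-1)}=\frac{2}{\alpha^2}A^{-\alpha/(1-\alpha)},\qquad
\frac{I_1^2}{I_2}=2A^{\alpha/(1-\alpha)}.
\end{equation*}
For optimality, truncate and discretize as above the density $f(y)\propto(1+(1-\alpha)y)_+^{1/(\alpha-1)}$ on $y\geq0$. Its mean equals $A^{\alpha/(1-\alpha)}2^{h_\alpha(f)}$, where $h_\alpha$ is the differential R\'enyi entropy~\cite[Cor.~2]{rioul}.
\end{proof}

\section{Refinement for Many Subkeys}
We return to Shannon entropies and derive bounds that remain easy to evaluate for large $k$. For $\mathbf{w}(h)$ with parameters $m,r$, define
\begin{equation*}
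b(h)=\frac{(m+\sqrt r)^2}{m+r},\qquad
\theta(h)=\frac{m\sqrt r}{(m+\sqrt r)^2},\qquad
L(h)=\ln\frac1r,
\end{equation*}
with the convention $L(h)=0$ when $r=0$. Since $b(h)=2^{H_{1/2}(\mathbf{w}(h))}$, we have $b(h)>2^h$ unless $2^h$ is an integer. Put
\begin{equation*}
B=\prod_{i=1}^kb(h_i),\qquad
\sigma^2=\sum_{i=1}^k\theta(h_i)L(h_i)^2,\qquad
\Phi(t)=\prod_{i=1}^k\Bigl(1-4\theta(h_i)\sin^2\frac{tL(h_i)}2\Bigr).
\end{equation*}
Let $G_{\min}$ be the minimum of $\EG{\mathbf{P}}$ over all products of $k$ distributions on $n$ values with entropies $h_1,\dots,h_k$.

\begin{lemma}\label{lem:fourier}
For all $h_1,\dots,h_k\in[0,\log n]$,
\begin{equation}
\frac B\pi\int_{\mathbb{R}}\frac{\Phi(t)\,dt}{(1+4t^2)^2}\leq G_{\min}-\frac12\leq\EG{\mathbf{W}}-\frac12=\frac B\pi\int_{\mathbb{R}}\frac{\Phi(t)\,dt}{1+4t^2}, \label{eq:sandwich}
\end{equation}
and
\begin{equation}
G_{\min}\geq\frac{12}{5\sqrt5\,e}\cdot\frac{B}{\sqrt{\sigma^2+4}}+\frac12. \label{eq:closed}
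\end{equation}
\end{lemma}
\begin{proof}
Let $W_j=e^{-x_j}$ be the positive entries of $\mathbf{W}$ and let $Z(t)=\sum_jW_j^{1/2+\mathrm{i}t}$. This sum factors over the subkeys, which gives $|Z(t)|^2=B\,\Phi(t)$. The function $f(x)=N_{\mathbf{W}}(x)e^{-x/2}$ has Fourier transform $Z(t)/(\frac12+\mathrm{i}t)$, and $\int f^2=g_1(\mathbf{W})$. Plancherel's theorem gives the equality in~\eqref{eq:sandwich}. The middle inequality holds because $\mathbf{W}$ is admissible.

Next take $\psi(x)=\frac12\sum_j(x-x_j)_+$. Since $2\psi'=N_{\mathbf{W}}$ almost everywhere, integration by parts gives $\langle\psi,\psi\rangle=\langle\psi,N_{\mathbf{W}}\rangle$. By Lemma~\ref{lem:order} and the Cauchy--Schwarz inequality,
\begin{equation*}
\langle\psi,\psi\rangle\leq\langle\psi,N_{\mathbf{P}}\rangle\leq\sqrt{\langle\psi,\psi\rangle\,g_1(\mathbf{P})},
\end{equation*}
so $g_1(\mathbf{P})\geq\langle\psi,\psi\rangle$. The Fourier transform of $\psi(x)e^{-x/2}$ is $\frac12Z(t)/(\frac12+\mathrm{i}t)^2$, and Plancherel's theorem gives the first inequality in~\eqref{eq:sandwich}.

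Finally, $f/(2\sqrt B)$ is the density of $x_J+2E$, where $\mathbb{P}[J=j]\propto\sqrt{W_j}$ and $E$ is an independent standard exponential variable. The variable $x_J$ is a sum of independent two-valued variables with variances $\theta(h_i)L(h_i)^2$, so this density has variance $\sigma^2+4$. The square of a density with standard deviation $s$ has integral at least $3/(5\sqrt5\,s)$; see~\cite[Eq.~(44)]{rioul}. Hence $g_1(\mathbf{W})\geq12B/(5\sqrt5\sqrt{\sigma^2+4})$, and Theorem~\ref{thm:main} gives~\eqref{eq:closed}.
\end{proof}

The two integrands in~\eqref{eq:sandwich} agree at $t=0$. When the entropies vary from one subkey to another, both integrals concentrate there, and the remaining constant factor disappears.

\begin{theorem}\label{thm:exact}
Fix $n$, and let $h_1,h_2,\ldots\in[0,\log n]$. Suppose that the empirical distribution of $h_1,\dots,h_k$ converges weakly to a law $\mu$ without atoms. Then, as $k\to\infty$, all the terms of~\eqref{eq:sandwich} are asymptotically equivalent, and
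\begin{equation*}
G_{\min}\sim\EG{\mathbf{W}}\sim\frac{B}{\sigma\sqrt\pi}.
\end{equation*}
\end{theorem}
\begin{proof}
Put $\eta(h,t)=4\theta(h)\sin^2(tL(h)/2)/t^2$ and $\eta(h,0)=\theta(h)L(h)^2$. We have $0\leq\eta(h,t)\leq\eta(h,0)$, and $\eta(h,0)\to0$ as $r\to0$ or $r\to1$. So $\eta$ is jointly continuous, including at the points $h=\log m$. It follows that
\begin{equation*}
\frac1k\sum_{i=1}^k\eta(h_i,t)\to\bar\eta(t)=\int\eta(h,t)\,d\mu(h)
\end{equation*}
uniformly on bounded sets of $t$. For each $t$, the function $\eta(\cdot,t)$ has only countably many zeros, so the continuous function $\bar\eta$ is positive. In particular $\sigma^2/k\to\bar\eta(0)>0$.

Fix an integer $T\geq3$. Since $\Phi(t)=\prod_i(1-t^2\eta(h_i,t))$ with all factors in $[0,1]$, there is $c>0$ such that $\Phi(t)\leq e^{-ckt^2}$ for $|t|\leq T$ and all large $k$. Also $\Phi(s/\sigma)\to e^{-s^2}$ for every fixed $s$. Dominated convergence gives
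\begin{equation}
\int_{-T}^T\frac{\Phi(t)\,dt}{(1+4t^2)^j}\sim\frac{\sqrt\pi}{\sigma},\qquad j=1,2. \label{eq:central}
\end{equation}

To bound the tails of $I=\int_{\mathbb{R}}\Phi(t)(1+4t^2)^{-1}dt$, we use a standard positivity argument that goes back to Wiener. The function $\Phi$ is a nonnegative combination of exponentials $e^{\mathrm{i}\lambda t}$, and $(1+4t^2)^{-1}$ has a positive Fourier transform. Therefore
\begin{equation*}
\int_{\mathbb{R}}\frac{\Phi(t)\,dt}{1+4(t-s)^2}\leq I\qquad\text{for all real }s.
\end{equation*}
So the integral of $\Phi$ over any interval of length one is at most $2I$. The range $|t|>T$ thus contributes at most $2\sum_{l\geq T}2I/(4l^2)\leq I/(T-1)$ to $I$. Combining this with~\eqref{eq:central} and letting $T\to\infty$ shows that both integrals in~\eqref{eq:sandwich} are equivalent to $\sqrt\pi/\sigma$. The term $1/2$ is negligible because $B$ grows exponentially.
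\end{proof}

The hypothesis holds almost surely if the $h_i$ are independent samples from a law without atoms.

\section{Application to Side-Channel Analysis}
Theorem~\ref{thm:main} applies to the posterior distribution of a key after any observation that leaves its subkeys independent. Each of $\mathbf{W}$ and $\mathbf{V}$ has at most $2^k$ distinct positive entries, with known multiplicities. For a 16-byte key, both sides of~\eqref{eq:main} are therefore obtained by sorting at most $2^{16}$ numbers. For longer keys,~\eqref{eq:closed} takes $O(k)$ operations once the $\mathbf{w}(h_i)$ are known.

\subsection{Comparison with bounds from the total entropy}
Suppose that every byte has the entropy $h\approx0.469$ of the distribution $(0.9,0.1)$. Then $m=1$, $r=1/9$, $b(h)=8/5$, $\theta(h)=3/16$ and $L(h)=\ln9$. For 1024 bytes, a key length considered in~\cite{ches17}, the right side of~\eqref{eq:rioul} is below $2^{479}$. From the same Shannon entropies,~\eqref{eq:closed} certifies a guessing entropy above $2^{688}$.

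More generally, if all $h_i$ equal a fixed $h$ and $2^h$ is not an integer, then~\eqref{eq:closed} has order $b(h)^k/\sqrt k$, which is exponentially larger than $2^{kh}$.

\subsection{Comparison with bounds through R\'enyi entropies}
In the same setting, we show that an argument which retains only the inequalities~\eqref{eq:si} and the size of the key space cannot certify more than $O(b(h)^k/k)$. This covers the insertion of~\eqref{eq:si} in the bounds of~\cite{arikan,ches17,sv,rioul,br}.

\begin{proposition}
Fix $h\in(0,\log n)$ such that $2^h$ is not an integer. For all large $k$ there is a distribution $\mathbf{s}$ on at most $n^k$ values such that $H_\alpha(\mathbf{s})\geq kH_\alpha(\mathbf{w}(h))$ for every $\alpha>0$, and $\EG{\mathbf{s}}=O(b(h)^k/k)$.
\end{proposition}
\begin{proof}
Write $\mathbf{w}=\mathbf{w}(h)$ and $b=b(h)$, so that $1<b<m+1$. Let $M=(m+1)^k$ and $C=Kb^k/k^2$, where the constant $K\geq2$ is chosen below. Take $s_j\propto(C+j)^{-2}$ for $1\leq j\leq M$. For large $k$ we have $2C\leq b^k$ and
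\begin{equation*}
\frac{C}{(C+j)^2}\leq s_j\leq\frac{2C}{(C+j)^2}.
\end{equation*}
Hence $\EG{\mathbf{s}}\leq2C\ln(1+M/C)=O(b^k/k)$.

Put $y=k|\alpha-1/2|$. As $\mathbf{w}$ is not uniform, $H_\alpha(\mathbf{w})$ has a negative derivative in $\alpha$, and $\ln\sum_jw_j^\alpha$ has a positive second derivative. So there is $\gamma>0$, depending only on $h$, such that
\begin{align}
2^{kH_\alpha(\mathbf{w})}&\leq b^ke^{-\gamma y},&& \tfrac12\leq\alpha\leq1, \label{eq:A}\\
\Bigl(\sum_jw_j^\alpha\Bigr)^k&\leq M^{1-2\alpha}b^{k\alpha}e^{-4\gamma\alpha y},&& 0<\alpha\leq\tfrac12. \label{eq:B}
\end{align}
Since $\ln(M/(2C))\geq k\ln((m+1)/b)$, there is also $c>0$, depending only on $h$, such that
\begin{equation}
\sum_js_j^\alpha\geq C^\alpha\int_{2C}^Mu^{-2\alpha}du\geq\frac{ck}{1+y}\,C^\alpha\max\left(C^{1-2\alpha},M^{1-2\alpha}\right),\qquad \tfrac14\leq\alpha\leq1. \label{eq:C}
\end{equation}
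Choose $K$ so that $cK^{1/4}\geq(1+y)e^{-\gamma y/2}$ for all $y\geq0$. Let $\alpha_k=1/2+2\ln k/(\gamma k)$. For large $k$ we check four ranges.
\begin{itemize}
\item If $\alpha\leq1/4$, then $\sum_js_j^\alpha\geq M(C/(4M^2))^\alpha\geq M^{1-2\alpha}b^{k\alpha}(2k^2)^{-\alpha}$. This exceeds the bound~\eqref{eq:B}, since $4y\geq k$.
\item If $1/4\leq\alpha\leq1/2$, then~\eqref{eq:C} gives $\sum_js_j^\alpha\geq M^{1-2\alpha}b^{k\alpha}cK^{1/4}/(1+y)$, which is again at least the bound~\eqref{eq:B}.
\item If $1/2\leq\alpha\leq\alpha_k$, then $ck\geq1+y$, and~\eqref{eq:C} gives $2^{H_\alpha(\mathbf{s})}\geq C(ck/(1+y))^2\geq b^ke^{-\gamma y}$. Now apply~\eqref{eq:A}.
\item If $\alpha\geq\alpha_k$, then $2^{H_\alpha(\mathbf{s})}\geq1/s_1\geq b^k/k^2\geq2^{kH_{\alpha_k}(\mathbf{w})}\geq2^{kH_\alpha(\mathbf{w})}$.
\end{itemize}
In each range $H_\alpha(\mathbf{s})\geq kH_\alpha(\mathbf{w})$.
\end{proof}

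\subsection{Evaluation averaged over the leakage}
An evaluator may know only the conditional entropy of each subkey $X_i$ given its leakage $Y_i$. Let $G(X|Y)$ be the guessing entropy of the posterior distribution of the full key, averaged over the leakage. Let $\Lambda$ be the piecewise linear function with nodes $\Lambda(\log m)=m$, $m=1,2,\dots$. It is convex and exceeds $2^h$ between the nodes. For example, $\Lambda(h)=1+h$ on $[0,1]$.

The conditional version of~\eqref{eq:si} in~\cite{si2} and Arikan's inequality give the lower bound $\prod_i\Lambda(H(X_i|Y_i))/(1+k\ln n)$. We replace the denominator by~4.

\begin{theorem}\label{thm:cond}
Let the pairs $(X_i,Y_i)$, $1\leq i\leq k$, be independent, where $X_i$ takes $n$ values and $H(X_i|Y_i)=h_i$. Then
\begin{equation*}
G(X|Y)\geq\frac14\prod_{i=1}^k\Lambda(h_i)+\frac12 .
\end{equation*}
For all $h_i\in[0,\log n]$ there are such pairs, with uniform subkeys, for which $G(X|Y)=\frac12\prod_i\Lambda(h_i)+\frac12$.
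\end{theorem}
\begin{proof}
We first show that $F=2^{H_{2/3}(\mathbf{w}(h))}$ satisfies $F\geq\Lambda(h)$. Equality holds at the nodes. Between $\log m$ and $\log(m+1)$,
\begin{equation*}
F=\frac{(m+r^{2/3})^3}{(m+r)^2},\qquad h\ln2=\ln(m+r)-\frac{r\ln r}{m+r}.
\end{equation*}
Write $r=e^{-3s}$, so that $h$ decreases as $s>0$ increases. Differentiating both expressions in $r$ gives
\begin{equation*}
\Delta(s):=\frac1{\ln2}\frac{dF}{dh}=\frac23\cdot\frac{(m+e^{-2s})^2}{m+e^{-3s}}\cdot e^{s/2}\,\frac{\sinh(s/2)}{s/2}.
\end{equation*}
If $m\geq2$, then with $z=e^{-s}$,
\begin{equation*}
(\ln\Delta)'\geq\frac12-\frac{4z^2}{m+z^2}+\frac{3z^3}{m+z^3}\geq\frac12-\frac{4z^2-3z^3}{2+z^2}>0,
\end{equation*}
because $7z^2-6z^3\leq343/243<2$. So $F$ is concave in $h$ and lies above its chord $\Lambda$.

If $m=1$, put $u=s/2$ and $\kappa=3/(4\ln2)\in(1,1.1)$. Then $\Delta=\frac43\cosh^2(2u)\sinh u/(u\cosh3u)$, so $dF/dh-1$ has the sign of
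\begin{equation*}
\cosh^2(2u)\sinh u-\kappa u\cosh3u=\sum_{j\geq0}\Bigl(\frac{5^{2j+1}-3^{2j+1}+2}{4}-\kappa(2j+1)9^j\Bigr)\frac{u^{2j+1}}{(2j+1)!}.
\end{equation*}
The coefficients are negative for $j=0,1$. They are positive for $j\geq2$, since then $5(25/9)^j>3+4\kappa(2j+1)$. The series divided by $u^4$ is therefore increasing in $u$. Thus $F-\Lambda$ first increases and then decreases as $h$ runs over $[0,1]$, and so it is nonnegative.

Now we use Rioul's inequality $\EG{\mathbf{p}}\geq\frac14 2^{H_{2/3}(\mathbf{p})}+\frac12$ from~\cite[Eq.~(15)]{rioul}. For each leakage value the posterior is a product $\mathbf{P}=\mathbf{p}_1\otimes\dots\otimes\mathbf{p}_k$, and~\eqref{eq:si} gives
\begin{equation*}
\EG{\mathbf{P}}\geq\frac14\prod_{i=1}^k\Lambda(H(\mathbf{p}_i))+\frac12.
\end{equation*}
The random entropies $H(\mathbf{p}_i)$ are independent with means $h_i$. Averaging and applying Jensen's inequality to $\Lambda$ proves the lower bound.

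For the example, let $M_i$ be independent of $X_i$, with values in $\{\lfloor2^{h_i}\rfloor,\lceil2^{h_i}\rceil\}$ and $\mathbb{E}[\log M_i]=h_i$. Then $\mathbb{E}[M_i]=\Lambda(h_i)$. Let $Y_i$ be a uniformly chosen set of $M_i$ subkey values containing $X_i$. The posterior of $X_i$ is uniform on $Y_i$, so $H(X_i|Y_i)=h_i$ and $G(X|Y)=\frac12\mathbb{E}[\prod_iM_i]+\frac12$.
\end{proof}

\section{Conclusion}
The Shannon entropies of independent subkeys, together with their alphabet size, determine the smallest and the largest possible guessing entropy of the key to within a factor $e/2$. The lower bound keeps the optimal constant of~\cite{tcrp,rioul} and can be exponentially larger than~\eqref{eq:rioul}. For a fixed subkey size and a nonatomic limiting distribution of entropies, the minimum is found with its exact asymptotic constant.

Two constants remain open. We do not know whether $e/2$ is optimal on the right side of~\eqref{eq:main}, nor where the best constant in Theorem~\ref{thm:cond} lies between $1/4$ and $1/2$.

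\end{document}
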